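# The Exact Reach of the Likelihood Ratio Method for Sample Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best bound on the tail of a sample mean that the likelihood ratio method can give with a product comparison density. The bound is a minimum relative entropy over mixable distributions. For light non-lattice tails it is asymptotically equal to the Chernoff bound. For heavy tails, where the Chernoff bound equals one, it captures an explicit proper fraction of the true exponent. For an arbitrary distribution, a tail probability $e^{-n\ell}$ always admits a likelihood ratio bound $e^{-n(\ell-\ln(1+\ell)-o(1))}$, and this exponent is sharp.

**Contents.** 1 Introduction. 2 Optimal Likelihood Ratio Bound. 3 Optimal Bounds for Heavy-Tailed Distributions. 4 Optimal Bounds for Arbitrary Distributions. 5 Conclusion. A Proofs for Fixed Distributions. B Proofs for Arbitrary Distributions.

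## 1 Introduction

Let $X_1,\dots,X_n$ be independent copies of a real random variable $X$ with law $P$ and density $f$ relative to some $\sigma$-finite measure. Write $\overline X_n$ for their mean and $p_n(z)=\Pr\{\overline X_n\ge z\}$. The likelihood ratio (LR) method of Chen [4, 5] bounds $p_n(z)$ by exhibiting a probability density $g$ and a number $\Lambda$ such that
$$\prod_{i=1}^n f(x_i)\le\Lambda\prod_{i=1}^n g(x_i)\qquad\text{whenever } x_1+\dots+x_n\ge nz. \tag{1}$$
Integration gives $p_n(z)\le\Lambda$. Lower tails are handled by changing the sign of $X$. When $g$ is an exponential tilt of $f$, the result is the Chernoff bound.

In [5] the method is applied to a long list of distributions. Every bound for a univariate sample mean there starts from (1), with $g$ taken from a convenient parametric family. The product form is essential, since an unrestricted comparison density on $\mathbb R^n$ gives $\Lambda=p_n(z)$ trivially. No moment generating function is required, so one might expect the method to handle heavy tails. Yet for the Pareto, lognormal, inverse gamma, beta-prime and heavy-tailed Weibull distributions, [5] bounds only the lower tail.

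We ask what (1) can prove when $g$ is arbitrary. Let $\Lambda_n(z)$ be the infimum of all $\Lambda$ for which (1) holds with some $g$. We compute it in three settings.

1. **Light tails.** The bound $\Lambda_n(z)$ improves on the Chernoff bound exactly when the tilted law is not completely mixable. For non-lattice laws the ratio of the two bounds tends to one.
2. **Heavy tails.** The bound tends to zero, but with the wrong exponent. For a Pareto law with index $\theta>1$ and mean $\mu$, and for $\rho>1$,
$$\Lambda_n(\rho\mu)=n^{-(\theta-1)(1-\rho^{-\theta})+o(1)},\qquad p_n(\rho\mu)=n^{-(\theta-1)+o(1)}.$$
3. **Arbitrary laws.** If $p_n(z)\le e^{-L}$ and $L/\ln n\to\infty$, then
$$-\ln\Lambda_n(z)\ge(1-o(1))\,[L-n\ln(1+L/n)]$$
uniformly over all laws and thresholds. The right side is best possible.

The closest earlier work that we know is by Moucer, Taylor and Bach [13]. They optimize over products of univariate functions when only moments are known. For bounded variables they report an improvement at small $n$ that fades asymptotically. Here the law is known and may be unbounded. Bassamboo, Juneja and Zeevi [2] showed that state-independent changes of measure are inefficient for simulating certain heavy-tailed level crossings; see also [14]. Their criterion is a second moment of the likelihood ratio, whereas (1) involves its supremum. The asymptotics of $p_n(z)$ itself are classical [1, 6, 15]. To our knowledge, those of $\Lambda_n(z)$ in items 2 and 3 have not been studied.

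Section 2 gives a formula for $\Lambda_n(z)$ and treats light tails. Section 3 treats heavy tails, Section 4 treats arbitrary laws, and Section 5 concludes. The proofs are collected in the appendices.

Throughout, $n\ge2$, $D(Q\|P)$ is the relative entropy, and $\mathbb I$ is an indicator. We write $q$ for the quantile function of $X$ and put $H(x)=-\ln\Pr\{X\ge x\}$. Two standard facts will be used repeatedly. First, if $D(Q\|P)$ and $\mathbb E e^{\xi(X)}$ are finite, then $\xi_+$ is $Q$-integrable and
$$\int\xi\,dQ\le D(Q\|P)+\ln\mathbb E e^{\xi(X)}. \tag{2}$$
Second, if $X$ is realized as $q(1-U)$ with $U$ uniform on $(0,1)$, then
$$e^{H(X)}\le 1/U,\qquad\text{so that}\qquad \mathbb E e^{rH(X)}\le\frac1{1-r}\quad\text{for }0\le r<1. \tag{3}$$

## 2 Optimal Likelihood Ratio Bound

### 2.1 General Principle

Call a Borel function $w:\mathbb R\to(0,\infty]$ *admissible* if $\prod_i w(x_i)\ge1$ whenever $\sum_i x_i\ge nz$. Let $\mathcal M_n(z)$ be the set of laws $Q$ for which there are random variables $Y_1,\dots,Y_n$, each with law $Q$ and arbitrarily dependent, such that $\sum_iY_i\ge nz$ almost surely.

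**Theorem 1.** *For every law $P$ and every $z$,*
$$\Lambda_n(z)=\inf_{w\text{ admissible}}[\mathbb E w(X)]^n=\exp\Big(-n\min_{Q\in\mathcal M_n(z)}D(Q\|P)\Big).$$

The proof, in Appendix A.1, is a separation argument of the kind used for marginal problems [11].

Nothing is gained by allowing a different density $g_i$ in each coordinate of (1). Indeed, multiplying the $n$ cyclic shifts of such an inequality replaces each $g_i$ by $(g_1\cdots g_n)^{1/n}$, whose integral is at most one by Hölder's inequality.

### 2.2 Comparison with the Chernoff Bound

Following Wang and Wang [17], a law is *$n$-completely mixable* if it is the common law of $n$ random variables with constant sum.

**Theorem 2.** *Let $X$ be non-degenerate. Suppose that $\phi(s)=\mathbb Ee^{sX}$ is finite near a point $\tau>0$ with $\phi'(\tau)/\phi(\tau)=z$. Put $P_\tau(dx)=e^{\tau x}P(dx)/\phi(\tau)$ and $C_n=[e^{-\tau z}\phi(\tau)]^n$.*

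*(I) We have $\Lambda_n(z)\le C_n$, with equality if and only if $P_\tau$ is $n$-completely mixable.*

*(II) If $X$ is non-lattice, then $\Lambda_n(z)/C_n\to1$ as $n\to\infty$.*

The proof is in Appendix A.2. Part (I) settles several of the cases in [5].

- Normal laws are completely mixable, so the Chernoff bound is optimal for every $n\ge2$.
- A monotone density on $[0,1]$ with mean $z$ is $n$-completely mixable exactly when $1/n\le z\le1-1/n$ [17]. This is therefore the exact range of optimality for the uniform and truncated exponential laws.
- A law bounded on exactly one side is never completely mixable. So the Chernoff bounds for the lower tails of the inverse Gaussian, Borel, Consul and Geeta laws can be strictly improved for every $n$.

## 3 Optimal Bounds for Heavy-Tailed Distributions

For the laws in this section, the Chernoff bound on the upper tail equals one.

### 3.1 General Exponent

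Suppose that $X$ has finite mean $\mu$ and is unbounded above. For $z>\mu$, there is a unique $\omega\in(0,1)$ with
$$\frac1{1-\omega}\int_\omega^1q(v)\,dv=z. \tag{4}$$
Indeed, the left side increases strictly and continuously from $\mu$ to $\infty$. Since $q$ is unbounded, $q(\omega+)<z$. The number $1-\omega$ is known as the buffered probability of exceedance of $z$ [12].

**Theorem 3.** *Suppose in addition that $H$ is regularly varying at infinity with index $\beta\in[0,1)$, and that $\liminf_{x\to\infty}H(x)/\ln x>1$. Put $a_n=H(n)-\ln n$. Then, for every $z>\mu$,*
$$\lim_{n\to\infty}\frac{-\ln\Lambda_n(z)}{a_n}=\int_0^\omega(z-q(v))^\beta\,dv,\qquad \lim_{n\to\infty}\frac{-\ln p_n(z)}{a_n}=(z-\mu)^\beta. \tag{5}$$

The proof is in Appendix A.3. The second limit is the classical one-big-jump principle [6, 15]. We include its short proof so that both limits hold under the same hypotheses.

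By (4), $\int_0^\omega(z-q)=z-\mu$. Jensen's inequality then gives
$$0<\lim_{n\to\infty}\frac{\ln\Lambda_n(z)}{\ln p_n(z)}\le\omega^{1-\beta}<1,$$
and the limit equals $\omega$ when $\beta=0$. Thus the method always proves a positive fraction of the true exponent, and no choice of $g$ proves all of it.

Theorem 1 explains the loss. With probability $1-\omega$, spread $Y_1,\dots,Y_n$ over the quantiles above level $\omega$, where no jump is needed to reach the mean $z$. With probability $\omega$, let $n-1$ of them share one lower value and let the last one jump. Relative entropy sees only the common marginal, which is close to $P$ apart from the jumps. This pooling of upper quantiles, and the matching functions with a linear piece in our proofs, are borrowed from the theory of optimal persuasion [9].

### 3.2 Lognormal Distribution

Let $\ln X$ be normal with variance $\sigma^2$, and let $\rho>1$. With $\Phi$ the standard normal distribution function, let $y$ solve $\Phi(\sigma-y)=\rho\,\Phi(-y)$. Then $\beta=0$ and $\omega=\Phi(y)$ at $z=\rho\mu$, so
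$$-\ln\Lambda_n(\rho\mu)\sim\Phi(y)\,\frac{(\ln n)^2}{2\sigma^2}.$$

### 3.3 Pareto Distribution

Let $\Pr\{X\ge x\}=(a/x)^\theta$ for $x\ge a$, where $\theta>1$. Since $\mathbb E[X\mid X\ge\rho a]=\rho\mu$, we have $\omega=1-\rho^{-\theta}$ at $z=\rho\mu$. Hence
$$\Lambda_n(\rho\mu)=n^{-(\theta-1)(1-\rho^{-\theta})+o(1)}\qquad\text{for }\rho>1.$$
More generally, $\Lambda_n(z)=n^{-(\theta-1)\omega+o(1)}$ for every integrable $X$ with $\Pr\{X\ge x\}=x^{-\theta+o(1)}$ and $\theta>1$. This covers the beta negative binomial, beta-prime, inverse gamma, $F$ and $t$ laws of [5] whenever their means are finite.

### 3.4 Weibull Distribution

Let $\Pr\{X\ge x\}=\exp(-\alpha x^\beta)$ for $x\ge0$, where $0<\beta<1$. For $z>\mu$, let $t$ solve $\mathbb E[X\mid X\ge t]=z$. Then
$$-\ln\Lambda_n(z)\sim\alpha n^\beta\int_0^t(z-x)^\beta f(x)\,dx.$$

## 4 Optimal Bounds for Arbitrary Distributions

We now drop all assumptions on $P$, which may also depend on $n$. The Chernoff bound can then equal one however small $p_n(z)$ is. The LR bound cannot.

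### 4.1 Converse Inequality

**Theorem 4.** *Suppose that $p_n(z)\le e^{-L}$. Let $0<\eta<1/2$ and $K>0$ be such that*
$$\ell=\frac1n\Big[(1-2\eta)L-\frac{8(K+3)}\eta\Big]$$
*is positive. Then*
$$\Lambda_n(z)\le\Big[e^{-\ell}\Big(1+\ell+\frac{e^{-\eta K}}\eta\Big)\Big]^n.$$

The proof is in Appendix B.1.

### 4.2 Least Favorable Distributions

The factor $1+\ell$ cannot be removed.

**Theorem 5.** *For all $n\ge2$, $\ell\ge0$ and $\varepsilon>0$, there is a finitely supported law with*
$$p_n(0)\le\Big(\ell+\frac1n\Big)e^{-n\ell}+\varepsilon,\qquad \Lambda_n(0)\ge\big[(1+\ell)e^{-\ell}\big]^n.$$

The proof is in Appendix B.2.

### 4.3 Worst-Case Exponent

Let $\mathcal E_n(L)$ be the infimum of $-\ln\Lambda_n(z)$ over all laws and thresholds with $p_n(z)\le e^{-L}$. It is the exponent that the method can always certify when the true exponent is at least $L$.

**Theorem 6.**

*(I) As $L/\ln n\to\infty$, uniformly in $n\ge2$,*
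$$\mathcal E_n(L)\sim L-n\ln\Big(1+\frac Ln\Big).$$

*(II) For fixed $n$, $\mathcal E_n(L)=L-(n-1)\ln L+O(1)$ as $L\to\infty$.*

*(III) If $p_n(z)<1/n$, then $\Lambda_n(z)<1$. The number $1/n$ cannot be increased.*

The proof is in Appendix B.3.

By (I), $\mathcal E_n(n\ell)/n\to\ell-\ln(1+\ell)$ for every $\ell>0$. Hence, along any sequence of laws and thresholds, $p_n$ decays exponentially if and only if $\Lambda_n$ does. In the range $\ln n\ll L\ll n$, the guaranteed exponent is asymptotically $L^2/(2n)$. So the assumption $p_n\le e^{-L_n}$ forces $\Lambda_n\to0$ if and only if $L_n/\sqrt n\to\infty$.

## 5 Conclusion

With product comparison densities, the LR method is governed by relative entropy and mixability. For a fixed light-tailed non-lattice law, its advantage over the Chernoff bound vanishes in the limit. Its real advantage is that it reaches heavy tails and has a converse valid for all laws. Theorems 3 and 6 give the exact part of the exponent that it loses in these two settings.

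## A Proofs for Fixed Distributions

### A.1 Proof of Theorem 1

Let $W$ be the infimum of $[\mathbb Ew(X)]^n$ over admissible $w$, and let $W_b$ be the infimum over bounded admissible $w$. Let $d^*=\inf_{\mathcal M_n(z)}D(\cdot\|P)$. We show that
$$e^{-nd^*}\le W\le\Lambda_n(z)\le W_b\le e^{-nd^*}.$$

For the first inequality, let $w$ be admissible with finite mean, and let $Q\in\mathcal M_n(z)$ have finite relative entropy. Since $\sum_i\ln w(Y_i)\ge0$, we have $\int\ln w\,dQ\ge0$. By (2), $\ln\mathbb Ew(X)\ge-D(Q\|P)$.

For the second, suppose that (1) holds. Put $w=\Lambda^{1/n}g/f+\varepsilon$ where $f>0$, and $w=\infty$ elsewhere. This function is admissible, and $\mathbb Ew(X)\le\Lambda^{1/n}+\varepsilon$.

For the third, a bounded admissible $w$ gives (1) with $g=wf/\mathbb Ew(X)$ and $\Lambda=[\mathbb Ew(X)]^n$.

It remains to prove the fourth. The set $\mathcal M_n(z)$ is convex. It is weakly closed, because joint laws with tight marginals are tight and the half-space $\{\sum x_i\ge nz\}$ is closed. The sets $\mathcal K_d=\{Q:D(Q\|P)\le d\}$ are convex and weakly compact [8, Lemma 1.4.3]. In particular, $d^*$ is attained.

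If $d^*=0$, take $w=1$. Otherwise fix $0\le d<d^*$. Separate $\mathcal K_d$ strictly from $\mathcal M_n(z)$ in the space of finite signed measures with the weak topology. After adding a constant, we obtain a bounded continuous $\xi$ with
$$\int\xi\,dQ<0\ \text{ on }\mathcal K_d,\qquad\int\xi\,dQ\ge0\ \text{ on }\mathcal M_n(z).$$
If $\sum x_i\ge nz$, a random permutation of the $x_i$ shows that their empirical measure lies in $\mathcal M_n(z)$. Hence $e^{s\xi}$ is admissible for every $s\ge0$.

Put $m(s)=\ln\mathbb Ee^{s\xi(X)}$. Since $P\in\mathcal K_d$, we have $m'(0)<0$. There are two cases.

- If $m'(s)=0$ for some $s>0$, then the law $e^{s\xi-m(s)}P$ gives $\xi$ mean zero, so it lies outside $\mathcal K_d$. Its relative entropy is $-m(s)$. Thus $e^{m(s)}<e^{-d}$.
- Otherwise $\xi(X)\le0$ almost surely, and $e^{m(s)}\to\pi:=\Pr\{\xi(X)=0\}$ as $s\to\infty$. If $\pi>0$, then $P(\cdot\mid\xi=0)$ lies outside $\mathcal K_d$ and has relative entropy $-\ln\pi$. Thus $\pi<e^{-d}$.

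In both cases $W_b\le e^{-nd}$. Let $d\uparrow d^*$. $\square$

### A.2 Proof of Theorem 2

By translation, assume $z=0$. Let $Q\in\mathcal M_n(0)$ have $D(Q\|P)<\infty$. By (2), $x_+$ is $Q$-integrable, so $Q$ has a finite mean $m_Q\ge0$. Moreover,
$$nD(Q\|P)=-\ln C_n+nD(Q\|P_\tau)+n\tau m_Q. \tag{6}$$
Theorem 1 gives $\Lambda_n(0)\le C_n$. Since the minimum there is attained, equality holds if and only if $P_\tau\in\mathcal M_n(0)$. As $P_\tau$ has mean zero, this is equivalent to complete mixability. This proves (I).

For (II) we condition on the sum, as in Diaconis and Freedman [7]. Let $S_k$ be the random walk with step law $P_\tau$, and let $\sigma^2$ be the variance of a step. Fix $\delta>0$. Stone's local limit theorem for non-lattice steps [16] states that
$$\sigma\sqrt{2\pi k}\,\Pr\{y\le S_k\le y+\delta\}=\delta e^{-y^2/(2\sigma^2k)}+o(1)$$
uniformly in $y$ as $k\to\infty$.

Let $Y_1,\dots,Y_n$ be the steps conditioned on $0\le S_n\le\delta$, and let $Q$ be their common law. Then $Q\in\mathcal M_n(0)$ and $nm_Q\le\delta$. Also $Q$ has a bounded density relative to $P_\tau$, so (6) applies.

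Fix $\varepsilon\in(0,1)$ and put $k=\lfloor\varepsilon n\rfloor$. The density of $(Y_1,\dots,Y_k)$ relative to $P_\tau^{\otimes k}$ is $r_n(S_k)$, where, uniformly in $y$,
$$r_n(y)=\frac{\Pr\{0\le y+S_{n-k}\le\delta\}}{\Pr\{0\le S_n\le\delta\}}=\frac{e^{-y^2/(2\sigma^2(n-k))}}{\sqrt{1-\varepsilon}}+o(1).$$
Relative entropy with respect to a product measure is superadditive. Together with the central limit theorem, this gives
$$kD(Q\|P_\tau)\le\mathbb E[r_n(S_k)\ln r_n(S_k)]\to D\big(N(0,1-\varepsilon)\,\|\,N(0,1)\big)=\frac{-\varepsilon-\ln(1-\varepsilon)}2.$$
By (6) and Theorem 1,
$$\limsup_{n\to\infty}\ln\frac{C_n}{\Lambda_n(0)}\le\frac{-\varepsilon-\ln(1-\varepsilon)}{2\varepsilon}+\tau\delta.$$
Let $\varepsilon,\delta\downarrow0$. $\square$

### A.3 Proof of Theorem 3

The hypotheses give $a_n\to\infty$, $H(n)=O(a_n)$ and $a_n\le H(n)=o(n)$. Translating $X$ changes $H(n)$ by $o(H(n))$. We may therefore assume $z=0$ and $\mu<0$.

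For each fixed $y>0$,
$$\frac{H(ny)-\ln n}{a_n}\to y^\beta. \tag{7}$$
For $\beta>0$ this holds because $\ln n=o(H(n))$. For $\beta=0$ it holds because $H(ny)-H(n)=o(a_n)$.

Fix $b\in(\beta,1)$. By Potter's bound [3, Theorem 1.5.6] and the hypothesis on $H(x)/\ln x$, there are $x_0>1$ and $r_0\in(0,1)$ such that
$$H(y)\le2(y/x)^bH(x)\quad\text{and}\quad x\le e^{r_0H(x)}\qquad\text{for }y\ge x\ge x_0. \tag{8}$$

Given $R>0$, put $c(y)=\min(y,R)^\beta$ for $y>0$, and $c(y)=0$ for $y\le0$. This function is nondecreasing, and it is subadditive on $[0,\infty)$.

**Lemma 1.** *Let $\kappa,R>0$ and $0<r<1$. Let $\psi$ be a Borel function with $\psi(0)=0$ and $0\le\psi(x)/x\le\kappa$ for $x\ne0$. For every sufficiently small $\varepsilon>0$,*
$$n\,\mathbb E\big[(e^{a_n\psi(X)/n}-1)\,\mathbb I_{\{X\le\varepsilon n\}}\big]=a_n\big(\mathbb E\psi(X)+o(1)\big), \tag{9}$$
$$n\,\mathbb E\big[e^{ra_nc(X/n)}\,\mathbb I_{\{X>\varepsilon n\}}\big]\to0. \tag{10}$$

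*Proof.* Take $\varepsilon<\min(1,R)$ such that $r_1:=r_0+2\kappa\varepsilon^{1-b}<1$. Put $\lambda=a_n/n$, which tends to zero. We have
$$|e^{\lambda\psi(x)}-1|/\lambda\le\kappa|x|e^{\kappa\lambda x_+}.$$
For $x<x_0$ and $\lambda\le1$, the right side is at most $\kappa e^{\kappa x_0}|x|$. For $x_0\le x\le\varepsilon n$, (8) gives $\lambda x\le H(n)x/n\le2\varepsilon^{1-b}H(x)$, so the right side is at most $\kappa e^{r_1H(x)}$. Both bounds are integrable, the second by (3). Dominated convergence proves (9).

Choose $\varepsilon=y_0<\dots<y_k=y_{k+1}=R$ with $ry_{j+1}^\beta<y_j^\beta$ for all $j\le k$. The left side of (10) is at most
$$\sum_{j=0}^k\exp\big(ra_ny_{j+1}^\beta-H(ny_j)+\ln n\big),$$
which tends to zero by (7). $\square$

**Upper bound for $\Lambda_n$.** Let $y_*=-q(\omega)>0$ and $\kappa=y_*^{\beta-1}$. Take $R>y_*$ and $0<r<1$. Define
$$\gamma(y)=\kappa y\quad(y\le y_*),\qquad\gamma(y)=c(y)\quad(y\ge y_*).$$
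Then $\gamma$ is concave, $\gamma(0)=0$ and $\gamma\le c$. Apply Lemma 1 to $\psi(x)=-r\gamma(-x)$, and define $w$ by
$$\ln w(x)=\begin{cases}-ra_n\gamma(-x)/n,&x\le\varepsilon n,\\ ra_nc(x/n),&x>\varepsilon n.\end{cases}$$

Suppose that $\sum x_i\ge0$, and let $B=\{i:x_i\le\varepsilon n\}$. Use Jensen's inequality, with zeros in the positions outside $B$, and then the properties of $c$. This gives
$$\frac1n\sum_{i\in B}\gamma(-x_i)\le\gamma\Big(-\frac1n\sum_{i\in B}x_i\Big)\le c\Big(\frac1n\sum_{i\notin B}x_i\Big)\le\sum_{i\notin B}c(x_i/n).$$
So $w$ is admissible. By Theorem 1 and Lemma 1,
$$\ln\Lambda_n(0)\le n(\mathbb Ew(X)-1)\le-ra_n\,\mathbb E\gamma(-X)+o(a_n).$$
Since $\int_\omega^1q=0$, we have $\mathbb E\gamma(-X)=\int_0^\omega\min(|q|,R)^\beta$. Letting $r\uparrow1$ and $R\to\infty$ yields
$$\liminf_{n\to\infty}\frac{-\ln\Lambda_n(0)}{a_n}\ge\int_0^\omega|q|^\beta.$$

**Lower bound for $\Lambda_n$.** Fix $\omega'>\omega$ with $q(\omega')<0$, so that $\int_{\omega'}^1q>0$. For $v\le\omega'$, let $u_v=\Pr\{X\ge n|q(v)|\}$, and let $P_v$ be the law of $X$ conditioned on this event. Let $V$ be uniform on $(0,1)$, and define $Y_1,\dots,Y_n$ as follows.

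- If $V\le\omega'$, put $Y_1=\dots=Y_{n-1}=q(V)$ and draw $Y_n$ from $P_V$.
- If $V>\omega'$, put $Y_i=q\big(\omega'+[(i-1)(1-\omega')+V-\omega']/n\big)$ for each $i$.

In the first case $\sum Y_i\ge0$. In the second, $(1-\omega')\sum Y_i/n$ is at least a lower Riemann sum of $\int_{\omega'}^1q$. These sums converge to the integral by dominated convergence, so they are positive for large $n$.

After a uniform random permutation, the $Y_i$ have a common law $Q\in\mathcal M_n(0)$, and
$$Q\le P+\frac1n\int_0^{\omega'}P_v\,dv.$$
Thus $dQ/dP\le1+\int_0^1g_v\,dv$, where $g_v(x)=\mathbb I_{\{x\ge n|q(v)|\}}/(nu_v)$ for $v\le\omega'$ and $g_v=0$ otherwise.

Let $\Xi(y)=(1+y)\ln(1+y)$. This function is convex, and $s\ln s\le\Xi(y)$ whenever $y\ge0$ and $0\le s\le1+y$. Hence
$$\begin{aligned}nD(Q\|P)&\le n\int_0^{\omega'}\mathbb E\,\Xi(g_v(X))\,dv=\int_0^{\omega'}(1+nu_v)\ln\Big(1+\frac1{nu_v}\Big)dv\\&\le2+\int_0^{\omega'}\big(H(n|q(v)|)-\ln n\big)_+\,dv.\end{aligned}$$
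By (8), $H(n|q(v)|)\le2\max(1,|q(v)|)H(n)$ for $n\ge x_0$. So (7), dominated convergence and Theorem 1 give
$$\limsup_{n\to\infty}\frac{-\ln\Lambda_n(0)}{a_n}\le\int_0^{\omega'}|q|^\beta.$$
Letting $\omega'\downarrow\omega$ proves the first limit in (5).

**The true probability.** Let $m>|\mu|$. For each $i$, consider the event that $X_i\ge nm$, all other samples are below $nm$, and their sum is at least $-nm$. These events are disjoint. By the law of large numbers and the relation $n\Pr\{X\ge nm\}\to0$,
$$p_n(0)\ge(1-o(1))\,ne^{-H(nm)}=\exp\big(-a_n(m^\beta+o(1))\big).$$

Now let $0<m<|\mu|$. Apply Lemma 1 with $R=|\mu|$, $\kappa=m^\beta/(|\mu|-m)$ and $\psi(x)=\kappa x$. If $\sum X_i\ge0$, then either
$$\sum_{X_i\le\varepsilon n}X_i\ge-nm\qquad\text{or}\qquad\sum_{X_i>\varepsilon n}c(X_i/n)\ge m^\beta.$$
The exponential Markov inequality, with (9) and (10), bounds the probabilities of these two events by
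$$e^{a_n(\kappa m+\kappa\mu+o(1))}=e^{-a_n(m^\beta+o(1))}\qquad\text{and}\qquad(1+o(1))\,e^{-ra_nm^\beta}.$$
Letting $r\uparrow1$, and letting $m$ tend to $|\mu|$ from each side, proves the second limit in (5). $\square$

## B Proofs for Arbitrary Distributions

### B.1 Proof of Theorem 4

Assume $z=0$. Choose $t$ with $\Pr\{X>t\}\le e^{-K}\le\Pr\{X\ge t\}$. Put $Y=\min(X,t)$, $Y_i=\min(X_i,t)$, and
$$I(m)=\sup_{s\ge0}\big(sm-\ln\mathbb Ee^{sY}\big),\qquad m\le t.$$
The function $I$ is convex, nondecreasing and lower semicontinuous. Markov's inequality gives $0\le I\le H$. Hence $I$ is finite and continuous on $(-\infty,t]$, and $I(-\infty)=0$. Also $I(t)=-\ln\Pr\{Y=t\}$.

The first lemma is a change-of-measure lower bound. It uses Feige's inequality [10, Theorem 1]: if $Z_1,\dots,Z_k$ are independent and nonnegative with means at most one, then $\Pr\{\sum Z_i<k+1\}\ge1/13$.

**Lemma 2.** *For $N\ge1$ and $m\le t$,*
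$$-\ln\Pr\{Y_1+\dots+Y_N\ge Nm\}\le(1+\eta)NI(m)+8(K+3)/\eta.$$

*Proof.* For $m=t$ the left side equals $NI(t)$, so let $m<t$. If $\mathbb EY\ge m$, take $s=0$. Otherwise choose $s>0$ so that the tilt of the law of $Y$ by $e^{sy}$ has mean $m$. Let $Q$ be the tilted law, and put $\xi=sY-\ln\mathbb Ee^{sY}$. In both cases,
$$\mathbb E_QY\ge m,\qquad\mathbb E_Q\xi=I(m),\qquad\mathbb E_Qe^{-\xi}=1,\qquad\xi\le K.$$

For $x\le K$ we have $x^2\le(K+2)(e^{-x}-1+x)$. This follows from Taylor's formula when $x\le0$, and from $e^{-x}\ge(2-x)/(2+x)$ when $x\ge0$. Therefore $\mathbb E_Q\xi^2\le(K+2)I(m)$.

Put $T=NI(m)+\sqrt{26(K+2)NI(m)}$, and consider $N-1$ independent samples from $Q$. By Chebyshev's inequality, $\sum_{i<N}\xi_i>T$ has probability at most $1/26$. By Feige's inequality applied to $(t-Y_i)/(t-m)$, the event
$$F=\Big\{\sum_{i<N}(t-Y_i)<N(t-m)\Big\}$$
has probability at least $1/13$. Undoing the tilt gives $\Pr(F)\ge e^{-T}/26$.

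Independently of $F$, we have $Y_N=t$ with probability at least $e^{-K}$. The two events together imply $\sum_{i\le N}Y_i\ge Nm$. Finally,
$$T+\ln26+K\le(1+\eta)NI(m)+\frac{6.5(K+2)}\eta+\ln26+K\le(1+\eta)NI(m)+\frac{8(K+3)}\eta.\qquad\square$$

The second lemma is the source of the factor $1+\ell$.

**Lemma 3.** *For every $\ell>0$ there is a convex function $J$ on $(-\infty,t]$ such that $J\ge\min(I,\ell)$ and $\mathbb Ee^{J(Y)}\le1+\ell$.*

*Proof.* Since $I(Y)\le H(X)$, (3) gives, for every $d\ge0$,
$$\mathbb Ee^{\min(I(Y),d)}\le\int_0^1\min(1/u,e^d)\,du=1+d. \tag{11}$$
If $I(t)\le\ell$, take $J=I$. Otherwise choose $m<t$ with $I(m)=\ell$. Then $\mathbb EY<m$, since otherwise Jensen's inequality would give $I(m)=0$.

For $b<m$, let $\lambda_b$ be the affine function that agrees with $I$ at $b$ and $m$. Its slope is nonnegative, is continuous in $b$, and tends to zero as $b\to-\infty$. Put
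$$G(b)=\mathbb E\big[(Y-m)e^{\lambda_b(Y)}\mathbb I_{\{Y>b\}}\big].$$
Fatou's lemma gives $\limsup_{b\to-\infty}G(b)\le e^\ell\,\mathbb E(Y-m)<0$. For $b$ close to $m$,
$$G(b)\ge e^\ell\big[(t-m)\Pr\{Y=t\}-(m-b)\big]>0.$$

Let $a=\sup\{b<m:G(b)<0\}$, so that $a<m$, and write $\lambda=\lambda_a$. The function $G$ is right-continuous, and $G(a-)$ is the expectation defining $G(a)$ with $\{Y\ge a\}$ in place of $\{Y>a\}$. By the choice of $a$, $G(a-)\le0\le G(a)$. So there is a function $\chi$ with $\mathbb I_{\{y>a\}}\le\chi(y)\le\mathbb I_{\{y\ge a\}}$ and
$$\mathbb E\big[(Y-m)e^{\lambda(Y)}\chi(Y)\big]=0.$$

Put $M=\mathbb E[e^{\lambda(Y)}\chi(Y)]>0$. The law with density $e^\lambda\chi/M$ relative to the law of $Y$ has mean $m$. By (2), its relative entropy is at least $I(m)=\ell$. Since $\chi\le1$, that entropy is at most $\lambda(m)-\ln M=\ell-\ln M$. Hence $M\le1$.

Let $J=I$ on $(-\infty,a]$ and $J=\lambda$ on $[a,t]$. Convexity of $I$ shows that $J$ is convex and that $J\ge I$ on $(-\infty,m]$. On $[m,t]$ we have $J\ge\ell$. Moreover,
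$$\begin{aligned}e^{J(y)}&=e^{\min(I(y),I(a))}+\big(e^{\lambda(y)}-e^{\lambda(a)}\big)\chi(y)\\&\le e^{\min(I(y),I(a))}+\big(\lambda(y)-\lambda(a)\big)e^{\lambda(y)}\chi(y).\end{aligned}$$
Taking expectations and using (11), we obtain
$$\mathbb Ee^{J(Y)}\le1+I(a)+M\big(\ell-I(a)\big)\le1+\ell.\qquad\square$$

We now prove the theorem. With $\ell$ as in its statement and $J$ from Lemma 3, put
$$w(x)=e^{-\ell}\Big[e^{J(\min(x,t))}+e^{(1-\eta)H(x)}\,\mathbb I_{\{x>t\}}\Big].$$

Suppose that $\sum x_i\ge0$. Let $B=\{i:x_i\le t\}$ and $N=|B|$. Let $m$ be the mean of the $x_i$ over $B$, with $m=t$ if $B$ is empty. Put $C=\sum_{i\notin B}H(x_i)$.

The event that $\sum_{i\in B}Y_i\ge Nm$ and $X_i\ge x_i$ for all $i\notin B$ implies $\overline X_n\ge0$. By independence and Lemma 2,
$$L\le C+(1+\eta)NI(m)+8(K+3)/\eta.$$
Multiplying by $1-2\eta$, we deduce
$$NI(m)+(1-\eta)C\ge n\ell. \tag{12}$$

Apply Jensen's inequality to $J$ over the indices in $B$. If $I(m)\ge\ell$, then
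$$\sum_i(\ln w(x_i)+\ell)\ge NJ(m)+(n-N)J(t)\ge n\ell.$$
If $I(m)<\ell$, the same sum is at least $NI(m)+(1-\eta)C$, which is at least $n\ell$ by (12). Thus $w$ is admissible.

In the representation (3), $X>t$ implies $U\le e^{-H(X)}\le e^{-K}$. Therefore
$$\mathbb E\big[e^{(1-\eta)H(X)}\mathbb I_{\{X>t\}}\big]\le\int_0^{e^{-K}}u^{\eta-1}du=\frac{e^{-\eta K}}\eta.$$
Lemma 3 now gives $\mathbb Ew(X)\le e^{-\ell}(1+\ell+e^{-\eta K}/\eta)$, and the result follows from Theorem 1. $\square$

### B.2 Proof of Theorem 5

Let $k(v)=\min(1,e^{-\ell}/v)$, with $k(0)=1$. Fix a large integer $N$. For $1\le j\le N$, put $k_j=k((j-1)/N)$ and $b_j=k_j^n/n\le1/n$. Define $X$ by
$$\Pr\{X=(n-1)n^{2j}\}=\frac{b_j}N,\qquad\Pr\{X=-n^{2j}\}=\frac{1-b_j}N.$$
We say that these two values have level $j$.

Suppose that the highest level in a sample is $j$ and that all values of that level are negative. Then the sum is at most $-n^{2j}+(n-1)^2n^{2j-2}<0$. Hence
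$$p_n(0)\le\sum_{j=1}^Nn\,\frac{b_j}N\Big(\frac jN\Big)^{n-1}\longrightarrow\int_0^1k(v)^nv^{n-1}dv=\Big(\ell+\frac1n\Big)e^{-n\ell}$$
as $N\to\infty$.

Let $w$ be admissible, and let $w_j^-$ and $w_j^+$ be its values at the negative and positive points of level $j$. Then $(w_j^-)^{n-1}w_j^+\ge1$. By the inequality of arithmetic and geometric means,
$$(1-b_j)w_j^-+b_jw_j^+\ge\frac{n-1}n\,w_j^-+\frac1n\,k_j^nw_j^+\ge k_j.$$
Since $k$ is nonincreasing,
$$\mathbb Ew(X)\ge\frac1N\sum_jk_j\ge\int_0^1k(v)\,dv=(1+\ell)e^{-\ell}.$$
The result follows from Theorem 1. $\square$

### B.3 Proof of Theorem 6

**(I)** Put $h(x)=x-\ln(1+x)$. The ratio $h(x)/x^2=\int_0^1s(1+sx)^{-1}ds$ is decreasing in $x$. Hence $h(cx)\ge c^2h(x)$ for $0<c\le1$, and $h(cx)\le c^2h(x)$ for $c\ge1$.

Fix $0<\eta<1/10$. For large $L$, apply Theorem 4 with $K=\eta^2L-3$, so that $\ell=(1-10\eta)L/n$. This gives
$$\mathcal E_n(L)\ge(1-10\eta)^2\,nh(L/n)-ne^{-\eta K}/\eta.$$
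For $L\ge1$ we have $nh(L/n)\ge h(1)/n$. Also $n^2e^{-\eta K}\to0$ when $L/\ln n\to\infty$. So the last term is $o(nh(L/n))$.

Conversely, apply Theorem 5 with $\ell=(1+\eta)L/n$. For large $L$,
$$(\ell+1/n)e^{-n\ell}\le(1+2L)e^{-(1+\eta)L}<e^{-L}.$$
Hence $\mathcal E_n(L)\le nh(\ell)\le(1+\eta)^2nh(L/n)$. Let $\eta\downarrow0$.

**(II)** Assume $z=0$, $p_n(0)\le e^{-L}$ and $L>n-1$. Put
$$u(x)=\Pr\{X\ge x\},\qquad v(x)=\Pr\{X_2+\dots+X_n\ge-x\},$$
so that $\mathbb Ev(X)=p_n(0)$. If $\sum x_i\ge0$, then $v(x_i)\ge\prod_{j\ne i}u(x_j)$ for each $i$. Consequently $\prod_iv(x_i)\ge\prod_iu(x_i)^{n-1}$.

Let $\eta=(n-1)/L$. Put $w=(v/u^{n-1})^{(1-\eta)/n}$ where $u>0$, and $w=\infty$ elsewhere. Then $w+\varepsilon$ is admissible for every $\varepsilon>0$. By Hölder's inequality, Jensen's inequality and (3),
$$\Lambda_n(0)\le\mathbb E\big[v(X)^{1-\eta}\big]\big(\mathbb Ee^{(1-\eta)H(X)}\big)^{n-1}\le e^{-(1-\eta)L}\eta^{1-n}=e^{-L}\Big(\frac{eL}{n-1}\Big)^{n-1}.$$

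Conversely, take $\ell=(L+\ln L+1)/n$ in Theorem 5. Then $(\ell+1/n)e^{-n\ell}<e^{-L}$ for large $L$, and so
$$\mathcal E_n(L)\le n\ell-n\ln(L/n)=L-(n-1)\ln L+1+n\ln n.$$

**(III)** If $\Lambda_n(z)=1$, then $P\in\mathcal M_n(z)$ by Theorem 1. Form an $n\times n$ array whose rows are independent copies of the corresponding vector $(Y_1,\dots,Y_n)$. Every row sum is at least $nz$, so some column sum is at least $nz$. Each column is an independent sample from $P$, and therefore $np_n(z)\ge1$. Theorem 5 with $\ell=0$ shows that $1/n$ cannot be increased. $\square$
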